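# Connectedness and contractibility of efficient sets in quasiconvex vector optimization: a characterization of the ordering cones

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $C$ be a closed convex pointed cone with nonempty interior in a Hausdorff locally convex space. We determine the cones $C$ for which every continuous single-valued quasiconvex function on a compact convex set has a connected set of efficient solutions. This happens if and only if no nonzero element of $C$ vanishes on a nonempty relatively open set of extreme points of a $w^*$-compact base of the dual cone. For these cones the efficient frontier of every such problem is an absolute retract, hence contractible, without any strict or semistrict quasiconvexity. They include the positive semidefinite cones, the copositive cones and the Lorentz cones of dimension at least three. For every other cone, some problem of this kind on $[0,1]$ has an uncountable, totally disconnected efficient set.

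**Keywords** Vector optimization · Quasiconvex function · Efficient solution · Approximate solution · Connectedness · Absolute retract

**Mathematics Subject Classification** 90C26 · 90C29 · 46A40 · 54C55

## 1 Introduction

Connectedness of a solution set is a basic requirement for passing from one optimal compromise to another by small changes. For convex problems it is well understood. Naccache [17] proved connectedness of the efficient frontier, and contractibility theorems were obtained by Peleg [18], Luc [14,16] and Zheng [23].

For quasiconvex problems, weak efficiency and efficiency behave differently. Warburton [22] considered finitely many continuous quasiconvex criteria on a compact convex set. He showed that the weak efficient solutions form a connected set, while the efficient solutions need not. The positive part was extended to general cones by Luc [15] and Helbig [10]. Qiu and Yang [20] extended it to approximate weak efficient solutions of set-valued problems, for every closed convex pointed cone with nonempty interior.

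For efficient solutions, the results known to us avoid Warburton's counterexample by asking more of the objective function. Daniilidis, Hadjisavvas and Schaible [8] treated three semistrictly quasiconvex criteria. Benoist [2] treated any finite number of them, and later obtained contractibility of the frontier [3]. Popovici [19] studied explicitly quasiconvex set-valued functions, and Chen and Han [6] studied set optimization under a strict generalized convexity condition.

In this paper we keep plain quasiconvexity and ask instead which ordering cones admit a counterexample. We give a complete answer for cones with nonempty interior and continuous single-valued objective functions on compact convex sets (Theorem 5.3). Regard each element of $C$ as a nonnegative function on the set of extreme points of a base of the dual cone. Exactly one of the following cases occurs.

1. No nonzero element of $C$ vanishes on a nonempty open subset of this set. Then every efficient solution set is connected, and every efficient frontier is an absolute retract.
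2. Some problem on $[0,1]$ has an efficient solution set and an efficient frontier that are uncountable and totally disconnected.

Polyhedral cones and lattice cones of dimension at least two belong to the second case, so our theorem complements those of Benoist. The first case contains the positive semidefinite cones, the copositive cones and all smooth cones in $R^m$, $m\ge3$. It also covers a continuum of quasiconvex criteria depending analytically on a parameter (Corollary 5.1).

The usual proofs represent a solution set as a union of convex solution sets of scalar problems, as in [20]. Without strictness, those scalar problems also return dominated points, so we proceed differently. In Sect. 3 we convert the condition on $C$ into a cancellation law for upper bounds. In Sect. 4 we combine this law with a Baire category argument, in an induction on dimension, to show that certain approximate solution sets have trivial homotopy groups. In Sect. 5 we choose approximate solutions continuously and pass to the limit. We also show there that the theorem does not extend to the full class of set-valued functions in [20].

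## 2 Preliminary

Let $X$ and $Y\neq\{0\}$ be real Hausdorff locally convex spaces. Let $C\subset Y$ be a closed convex pointed cone, and fix $e\in\operatorname{int}C$. We write $y\le z$ if $z-y\in C$, and $y<z$ if $y\le z$ and $y\ne z$. Let $C^*$ be the dual cone. The set
$$B^*=\{l\in C^*: l(e)=1\}$$
is a $w^*$-compact base of $C^*$. Its set of extreme points, $\operatorname{ext}B^*$, always carries the relative $w^*$-topology. By the bipolar and Krein–Milman theorems,
$$y\le z\iff l(y)\le l(z),\quad\forall l\in\operatorname{ext}B^*. \tag{1}$$

The Tammer (Gerstewitz) function satisfies [20, Lemma 2.4]
$$h_e(y,q)=\inf\{t\in R: y\le q+te\}=\max\{l(y-q):l\in B^*\}.$$
The formula $\|y\|=\max\{|l(y)|:l\in B^*\}$ defines a continuous norm on $Y$, and $\|y\|\le\delta$ means $-\delta e\le y\le\delta e$. The cone $C$ is closed for this norm. In both topologies its interior is $\{y: y\ge\delta e\text{ for some }\delta>0\}$.

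**Lemma 2.1** (Choquet's lemma [7]) *If $l_0\in\operatorname{ext}B^*$, then the sets $\{l\in B^*:l(w)<0\}$, where $w\in Y$ and $l_0(w)<0$, form a neighborhood base of $l_0$ in $B^*$.*

Let $A\subset X$ be nonempty and convex, and let $f:A\to Y$. We consider the problem
$$\text{(VP)}\qquad \min_{x\in A}f(x).$$
Put $Q=f(A)$. For $a\in Y$, the *section* and the *level set* at $a$ are
$$Q_a=Q\cap(a-C),\qquad \operatorname{lev}_f(a)=\{x\in A:f(x)\le a\}.$$

**Definition 2.1** The function $f$ is *quasiconvex* if all its level sets are convex. The *efficient frontier* and the *efficient solution set* of (VP) are
$$M=\{y\in Q:Q_y=\{y\}\},\qquad E=f^{-1}(M).$$

We shall use the following assumption.

**(A)** The function $f$ is continuous and quasiconvex, and every section $Q_a$ is compact.

For continuous $f$, the sections are compact if $A$ is compact, or more generally if all level sets are compact.

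Under (A), the original topology and the norm topology agree on $Q$. Indeed, they agree on each compact set $Q_{y+e}$, and this set is a neighborhood of $y\in Q$ in $Q$ for both. *From now on, topological and metric notions in $Y$ refer to the norm.*

**Definition 2.2** For $a\in Q+C$, let $\omega(a)=\operatorname{diam}Q_a$. For $\varepsilon>0$, the set of *$\varepsilon$-approximate efficient solutions* is
$$\operatorname{AE}(\varepsilon)=\{x\in A:\omega(f(x))<\varepsilon\}.$$

This is a variant of a notion of Tanaka [21]. Clearly $E=\bigcap_{\varepsilon>0}\operatorname{AE}(\varepsilon)$.

**Lemma 2.2** *Assume* (A). *Then $\omega$ is monotone, and $\omega(a+\delta e)\to\omega(a)$ as $\delta\downarrow0$ for every $a\in Q+C$.*

*Proof* The sections increase with $a$. As $\delta\downarrow0$, the compact sets $Q_{a+\delta e}$ decrease to $Q_a$, so they eventually lie in any given neighborhood of $Q_a$. □

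Next we recall some topology. All maps between topological spaces are understood to be continuous. Let $D^n$ be the closed $n$-ball, with $D^0$ a point and $\partial D^0=\emptyset$. A space $T$ is *$k$-connected* if, for $0\le n\le k+1$, every map $\partial D^n\to T$ extends to $D^n$. Thus every space is $(-2)$-connected, and $(-1)$-connected means nonempty. A space is *weakly contractible* if it is $k$-connected for all $k$.

Let $P$ be a simplicial complex with the weak topology. A *carrier* $\Phi$ assigns to each closed simplex $\sigma$ a set $\Phi(\sigma)\subset T$, with $\Phi(\sigma)\subset\Phi(\tau)$ whenever $\sigma\subset\tau$. A map $g$ is *carried* by $\Phi$ if $g(\sigma)\subset\Phi(\sigma)$ for all simplices in its domain. The following standard lemma is proved by extension over successive skeleta; see [5].

**Lemma 2.3**

(i) *If each $\Phi(\sigma)$ is $(\dim\sigma-1)$-connected, then every map carried by $\Phi$ on a possibly empty subcomplex extends to a map on $P$ carried by $\Phi$.*

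(ii) *If each $\Phi(\sigma)$ is weakly contractible, then any two maps on $P$ carried by $\Phi$ are homotopic in $\bigcup_\sigma\Phi(\sigma)$.*

A nonempty metrizable space $N$ is an *absolute retract* if every map from a closed subset of a metric space into $N$ extends to the whole space. Such a space is contractible and locally contractible. Every normed space is an absolute retract by Dugundji's theorem [9].

## 3 Cones with the unique continuation property

**Definition 3.1** The cone $C$ has the *unique continuation property*, written (UC), if for every $c\in C\setminus\{0\}$ the set $\{l\in\operatorname{ext}B^*:l(c)>0\}$ is dense in $\operatorname{ext}B^*$.

To express (UC) in terms of the order, we use the cuts of the Dedekind–MacNeille completion.

**Definition 3.2** A *cut* is the intersection of a nonempty family of sets $a-C$, $a\in Y$. If $S\subset Y$ is bounded above, then
$$[S]=\bigcap\{a-C: a\text{ is an upper bound of }S\}$$
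is the smallest cut containing $S$. In particular, $[\emptyset]=\emptyset$ and $[\{y\}]=y-C$.

Every cut $I$ is closed and satisfies $I-C=I$. Under (A), the set $f^{-1}(I)$ is convex and $Q\cap I$ is compact. Since $[S]+\delta e$ is a cut, we also have
$$S'\subset S+\delta e-C\ \Longrightarrow\ [S']\subset[S]+\delta e. \tag{2}$$

The next lemma is known. It is a form of Hervé's description of extreme points [1], and it underlies the characterization of quasiconvexity by Benoist, Borwein and Popovici [4]. We include a proof for completeness.

**Lemma 3.1** *Let $p,q,z\in Y$. Then $z\in[\{p,q\}]$ if and only if $l(z)\le\max\{l(p),l(q)\}$ for all $l\in\operatorname{ext}B^*$.*

*Proof* Sufficiency follows from (1). For necessity, fix $l\in\operatorname{ext}B^*$ and put
$$\psi(u,v)=\inf\{l(a):a\ge u,\ a\ge v\}.$$
This function is finite and sublinear on $Y\times Y$. By the Hahn–Banach theorem, there are linear functionals $l_1,l_2$ with $l_1(u)+l_2(v)\le\psi(u,v)$ everywhere and with equality at $(p,q)$.

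For $c\in C$ we have $\psi(-c,0)\le0$ and $\psi(0,-c)\le0$. Hence $l_1,l_2$ are nonnegative on $C$, and therefore continuous. From $\psi(u,u)=l(u)$ we get $l_1+l_2=l$. Since $l$ is extreme, $l_1=\lambda l$ and $l_2=(1-\lambda)l$ for some $\lambda\in[0,1]$. Thus $z\in[\{p,q\}]$ gives
$$l(z)\le\psi(p,q)=\lambda l(p)+(1-\lambda)l(q)\le\max\{l(p),l(q)\}.\qquad□$$

**Lemma 3.2** *If* (UC) *fails, then there are $c\in C\setminus\{0\}$ and $w\in Y\setminus C$ such that*
$$l\in\operatorname{ext}B^*,\quad l(w)<0\ \Longrightarrow\ l(c)=0. \tag{3}$$

*Proof* Some $c\in C\setminus\{0\}$ vanishes on a neighborhood in $\operatorname{ext}B^*$ of an extreme point $l_0$. Apply Lemma 2.1 at $l_0$. □

**Proposition 3.1** *The following statements are equivalent.*

(i) *$C$ has* (UC).

(ii) *If $p<z$ and $z\in[\{p,q\}]$, then $z\le q$.*

(iii) *If $S$ is bounded above, $p<z$ and $z\in[S\cup\{p\}]$, then $z\in[S]$.*

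*Proof* (i)⇒(ii). We have $l(p)<l(z)$ on a dense subset of $\operatorname{ext}B^*$. By Lemma 3.1, $l(z)\le l(q)$ on this subset, and hence on all of $\operatorname{ext}B^*$. Now apply (1).

(ii)⇒(iii). For every upper bound $q$ of $S$ we have $z\in[S\cup\{p\}]\subset[\{p,q\}]$, so $z\le q$.

(iii)⇒(i). Suppose that (UC) fails, and take $c,w$ from Lemma 3.2. By (3) and Lemma 3.1, $0\in[\{-c,w\}]$. But $-c<0$ and $0\notin[\{w\}]$, so (iii) fails. □

In particular, (UC) does not depend on the choice of $e$.

**Proposition 3.2** *If* (UC) *fails, then there is a continuous quasiconvex function $f:[0,1]\to Y$ for which $E$ and $M$ are uncountable and totally disconnected.*

*Proof* Take $c,w$ from Lemma 3.2, let $\beta$ be the Cantor function, and put
$$f(t)=tc+\beta(t)w.$$
This function is continuous for the original topology of $Y$. Let $l\in\operatorname{ext}B^*$. If $l(w)\ge0$, then $l\circ f$ is nondecreasing. Otherwise it is nonincreasing, by (3). By (1), every level set is an intersection of intervals, so $f$ is quasiconvex.

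By (1), there are $l_1,l_2\in\operatorname{ext}B^*$ with $l_1(c)>0$ and $l_2(w)<0$. By (3), $l_1\circ f$ is strictly increasing and $l_2\circ f=l_2(w)\beta$. It follows that $f$ is a homeomorphism onto its image, and that
$$f(s)\le f(t)\iff s\le t\ \text{ and }\ \beta(s)=\beta(t).$$
Therefore $E=\{\min\beta^{-1}(u):u\in[0,1]\}$. This is an uncountable subset of the Cantor set, and $M=f(E)$ is homeomorphic to it. □

**Example 3.1** The following cones have (UC).

(i) *Smooth cones in $R^m$, $m\ge3$*, that is, cones for which $B^*$ is strictly convex. Here $\operatorname{ext}B^*$ has no isolated point, and a nonzero $c\in C$ vanishes at no more than one of its points. This covers the Lorentz cones of dimension at least three. Recall that most convex bodies, in the sense of Baire category, are strictly convex [13].

(ii) *The cones of positive semidefinite matrices and of copositive matrices.* Take $e$ to be the identity matrix. The extreme points of $B^*$ are the functionals $y\mapsto v^Tyv$, where $v$ is a unit vector, required to be nonnegative in the copositive case. A quadratic form that vanishes on a nonempty relatively open set of such vectors is zero.

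(iii) *Cones of nonnegative analytic functions.* Let $U\subset R^d$ be nonempty, bounded, open and connected. Let $Y$ be a space of continuous functions on $\overline U$ that are real analytic on $U$. Assume that $Y$ contains the polynomials of degree at most two, and give it the supremum norm and the pointwise order, with $e=1$.

The set $B^*$ is the closed convex hull of the point evaluations. By Milman's theorem, every extreme point is an evaluation. Conversely, the closed face of $B^*$ on which $s\mapsto|s-s_0|^2$ vanishes can have no extreme point other than the evaluation at $s_0$, so this evaluation is extreme. Thus $\operatorname{ext}B^*$ is homeomorphic to $\overline U$, and (UC) follows from the identity theorem.

**Example 3.2** Let $\dim Y\ge2$. The following cones do not have (UC).

(i) *Lattice cones*, including those listed in [20, Example 2.1]. Take incomparable $p,q$ and $z=\sup\{p,q\}$ in Proposition 3.1(ii).

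(ii) *Products $C_1\times C_2$ of cones in nonzero spaces.* With $e=(e_1,e_2)$, take $p=(0,0)$, $z=(e_1,0)$ and $q=(e_1,-e_2)$.

(iii) *Finite-dimensional cones for which $\operatorname{ext}B^*$ has an isolated point*, in particular polyhedral cones. A supporting hyperplane of $B^*$ at this point gives a nonzero $c\in C$ vanishing there.

**Remark 3.1** If $\dim Y=3$, a proper face of $B^*$ contains at most two extreme points. In this case (UC) holds exactly when $\operatorname{ext}B^*$ has no isolated point.

The next example shows that (UC) forces neither convexity of $Q+C$ nor explicit quasiconvexity of $f$.

**Example 3.3** Let $Y$ be the polynomials in $s$ of degree at most two, ordered pointwise on $[-1,1]$. Let $A=[-1,1]$ and
$$f(x)(s)=xs-|x|s^2.$$
For each $s$ this is monotone in $x$, so $f$ is quasiconvex.

The midpoint of $f(-1)$ and $f(1)$ is $-s^2$. Evaluation at $s=\pm1$ shows that no $x$ satisfies $f(x)\le-s^2$. Hence $Q+C$ is not convex.

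For $a(s)=1-s$ we have $a-f(-1)=1+s^2\in\operatorname{int}C$ and $a-f(1)=(1-s)^2\in C$. However, $a-f(0)\notin\operatorname{int}C$, so $f$ is not explicitly quasiconvex.

## 4 Weak contractibility of approximate solution sets

In this section we assume (A) and (UC). Our aim is to show that $\operatorname{AE}(\varepsilon)$ is weakly contractible. The induction requires a larger class of sets.

**Definition 4.1** A triple $(I,S,Z)$ of subsets of $Y$ is *admissible* if

(a) $I$ is a cut and $Q\cap I\ne\emptyset$;

(b) $S$ is bounded above, $Z$ is compact, and $[S]\cap Z=\emptyset$;

(c) for every $z\in Z$ there is $p\in Q\cap I$ with $p<z$.

The sets $S$ and $Z$ may be empty. We put
$$V(I,S,Z)=\{x\in f^{-1}(I):[S\cup\{f(x)\}]\cap Z=\emptyset\}.$$
An admissible triple is *simple* if there is a cut $I'\subset I$ such that $(I',S,Z)$ is admissible and $V(I',S,Z)=f^{-1}(I')$.

Here $Z$ is a set of dominated values to be avoided, and $S$ records values that have already been chosen.

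**Lemma 4.1** *Let $(I,S,Z)$ be admissible. Then $V(I,S,Z)$ is open in $f^{-1}(I)$. Moreover, if $\gamma$ maps a sphere or a ball into $V(I,S,Z)$, then every sufficiently fine triangulation of its domain satisfies*
$$[S\cup f(\gamma(\sigma))]\cap Z=\emptyset\quad\text{for every simplex }\sigma.$$

*Proof* Let $x\in V(I,S,Z)$. The closed set $[S\cup\{f(x)\}]$ misses the compact set $Z$, and so does its translate by $\delta e$ for some $\delta>0$. Put
$$N_x=\{x'\in A:\|f(x')-f(x)\|<\delta\}.$$
By (2), $[S\cup f(N_x)]\cap Z=\emptyset$. This proves openness. For the second assertion, use a Lebesgue number of the open cover formed by the sets $\gamma^{-1}(N_x)$. □

**Proposition 4.1** *For every admissible triple, $V(I,S,Z)$ is weakly contractible.*

*Proof* We prove by induction on $k$ that all these sets are $k$-connected. For $k=-2$ there is nothing to prove. Let $k\ge-1$, and assume the assertion for $k-1$ and all admissible triples.

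*Step 1. If $(I,S,Z)$ is simple, then $V=V(I,S,Z)$ is $k$-connected.*

Let $I'$ be as in Definition 4.1. The set $f^{-1}(I')$ is nonempty, convex and contained in $V$. This settles the case $k=-1$.

Let $\gamma:\partial D^n\to V$, where $1\le n\le k+1$. By Lemma 4.1, triangulate $\partial D^n$ so that the sets $S_\sigma=S\cup f(\gamma(\sigma))$ satisfy $[S_\sigma]\cap Z=\emptyset$. The triples $(I',S_\sigma,Z)$ and $(I,S_\sigma,Z)$ are admissible. Put
$$G_\sigma=V(I',S_\sigma,Z),\qquad H_\sigma=V(I,S_\sigma,Z).$$
Then $G_\sigma\subset H_\sigma\subset V$, and
$$\sigma\subset\tau\ \Longrightarrow\ G_\tau\subset G_\sigma,\quad H_\tau\subset H_\sigma,\quad\gamma(\tau)\subset H_\sigma. \tag{4}$$
By the induction hypothesis, $G_\sigma$ is $(k-1)$-connected.

The set $H_\sigma$ is star-shaped about any $x_0\in\gamma(\sigma)$. To see this, let $x\in H_\sigma$. The cut $I\cap[S_\sigma\cup\{f(x)\}]$ contains $f(x_0)$ and $f(x)$. By quasiconvexity it contains $f(x')$ for every $x'$ on the segment from $x_0$ to $x$. Hence $[S_\sigma\cup\{f(x')\}]\subset[S_\sigma\cup\{f(x)\}]$, and $x'\in H_\sigma$.

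A simplex $\rho$ of the barycentric subdivision corresponds to a chain $\sigma_0\subset\dots\subset\sigma_j$ of simplices, and $\rho\subset\sigma_j$. Define
$$G(\rho)=G_{\sigma_0},\qquad H(\rho)=H_{\sigma_0}.$$
Passing to a face of $\rho$ can only enlarge the least member of the chain. So (4) shows that $G$ and $H$ are carriers, and that $H$ carries $\gamma$.

Since $\dim\partial D^n\le k$, Lemma 2.3(i) gives a map $g$ on $\partial D^n$ carried by $G$. It is also carried by $H$, so it is homotopic to $\gamma$ in $V$ by Lemma 2.3(ii). The values of $g$ lie in the convex set $f^{-1}(I')\subset V$. Thus $\gamma$ is null-homotopic in $V$ and extends to $D^n$.

*Step 2. Reduction to a minimal set $Z$.*

Let $(I,S,Z)$ be any admissible triple. Suppose that some map $\gamma:\partial D^n\to V(I,S,Z)$, with $0\le n\le k+1$, has no extension to $D^n$. Consider the compact sets $Z'\subset Z$ for which $\gamma$ has no extension with values in $V(I,S,Z')$.

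This family contains the intersection of each of its nonempty chains $(Z_\alpha)$. Indeed, by compactness of the $Z_\alpha$,
$$V\Big(I,S,\bigcap_\alpha Z_\alpha\Big)=\bigcup_\alpha V(I,S,Z_\alpha).$$
The sets on the right form a chain of relatively open sets. The compact image of an extension into their union would therefore lie in one of them.

By Zorn's lemma, we may assume that $Z$ is minimal in this family. It is nonempty, since $V(I,S,\emptyset)=f^{-1}(I)$ is nonempty and convex.

*Step 3. A category argument.*

Let $\Lambda=\{(p,z)\in(Q\cap I)\times Z:p<z\}$. If $(p,z)\in\Lambda$, then $z\notin[S]$, and Proposition 3.1(iii) gives $z\notin[S\cup\{p\}]$. Choose $\delta(p,z)>0$ with
$$2\delta(p,z)<\operatorname{dist}(z,[S\cup\{p\}]). \tag{5}$$
The set $\Lambda$ is a subspace of a compact metric space, so it is Lindelöf. Hence there are countably many pairs $(p_i,z_i)\in\Lambda$, with $\delta_i=\delta(p_i,z_i)$, such that every $(p,z)\in\Lambda$ satisfies $\|p-p_i\|<\delta_i$ and $\|z-z_i\|<\delta_i$ for some $i$. Put
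$$I_i=I\cap(p_i+\delta_ie-C),\qquad Z_i=\{z\in Z:\|z-z_i\|\le\delta_i,\ z\in(Q\cap I_i)+C\}.$$
Each $Z_i$ is closed because $Q\cap I_i$ is compact. By condition (c), these sets cover $Z$. By Baire's theorem, we can fix $i$ such that $Z_i$ contains a nonempty relatively open subset $W$ of $Z$.

For $p\in I_i$, (2) gives $[S\cup\{p\}]\subset[S\cup\{p_i\}]+\delta_ie$. Together with (5), this yields
$$[S\cup\{p\}]\cap Z_i=\emptyset,\quad\forall p\in I_i. \tag{6}$$

*Step 4. Construction of an extension.*

By minimality of $Z$, the map $\gamma$ extends to a map $\Gamma:D^n\to V(I,S,Z\setminus W)$. By Lemma 4.1, triangulate $D^n$ so that every cut
$$J_\tau=[S\cup f(\Gamma(\tau))]$$
misses $Z\setminus W$. Define a carrier by
$$\Phi(\tau)=V(I,S,Z)\cap f^{-1}(J_\tau).$$
It carries $\gamma$ on $\partial D^n$. If $f(x)\in J_\tau$, then $[S\cup\{f(x)\}]\subset J_\tau$. Consequently,
$$\Phi(\tau)=V(I\cap J_\tau,\ S,\ Z\cap J_\tau). \tag{7}$$

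We claim that $\Phi(\tau)$ is $k$-connected. If $Z\cap J_\tau=\emptyset$, then $\Phi(\tau)$ is convex and contains $\Gamma(\tau)$.

Otherwise, let $z\in Z\cap J_\tau$. Then $z\in W\subset Z_i$, so there is $p\in Q\cap I_i$ with $p\le z$. We have $p\ne z$ by (6), and $p\in J_\tau$ because $J_\tau$ is a cut. Hence both the triple in (7) and the triple $(I_i\cap J_\tau,S,Z\cap J_\tau)$ are admissible. By (6),
$$V(I_i\cap J_\tau,S,Z\cap J_\tau)=f^{-1}(I_i\cap J_\tau).$$
So the triple in (7) is simple, and the claim follows from Step 1.

Since $n\le k+1$, Lemma 2.3(i) extends $\gamma$ to a map on $D^n$ carried by $\Phi$. Its values lie in $V(I,S,Z)$, which contradicts Step 2. This completes the induction. □

Call $O\subset Q$ a *lower set* if $Q_y\subset O$ for all $y\in O$.

**Theorem 4.1** *Assume* (A) *and* (UC). *Let $O$ be a relatively open lower subset of $Q$ containing $M$, and let $I$ be a cut that meets $Q$. Then $f^{-1}(O\cap I)$ and $f^{-1}(O)$ are weakly contractible. In particular, so are $\operatorname{AE}(\varepsilon)\cap f^{-1}(I)$ and $\operatorname{AE}(\varepsilon)$ for every $\varepsilon>0$.*

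*Proof* The set $Z=(Q\cap I)\setminus O$ is compact and misses $M$. For $z\in Z$ there is therefore $p\in Q$ with $p<z$, and necessarily $p\in I$. Thus $(I,\emptyset,Z)$ is admissible. Since $O$ is a lower set, $V(I,\emptyset,Z)=f^{-1}(O\cap I)$, and Proposition 4.1 applies.

Every compact subset of $f^{-1}(O)$ lies in $f^{-1}(O\cap(a-C))$ for some $a\in Q+C$. Hence $f^{-1}(O)$ is weakly contractible as well.

For the last assertion, take $O=\{y\in Q:\omega(y)<\varepsilon\}$. By Lemma 2.2 it is a relatively open lower set, and it contains $M$. □

## 5 Contractibility of the efficient frontier and connectedness of the solution set

Put $\Omega=Q+\operatorname{int}C$. This set is open and disjoint from $M$. We first choose approximate solutions continuously. The use of a nerve with contractible carriers for this purpose goes back to Horvath [12].

**Lemma 5.1** *Assume* (A) *and* (UC). *Let $T$ be a metric space, $a:T\to\Omega$ a map and $\varepsilon>0$. Then there are maps $y:T\to Q$ and $a':T\to\Omega$ such that*
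$$y(t)\le a'(t)\le a(t),\qquad\omega(a'(t))<\varepsilon,\qquad\forall t\in T.$$

*Proof* The open sets $T_q=\{t:a(t)-q\in\operatorname{int}C\}$, $q\in Q$, cover $T$. Take a locally finite partition of unity $(\lambda_i)$ and points $q_i\in Q$ with $\{\lambda_i>0\}\subset T_{q_i}$. Let $P$ be the nerve of the cover formed by the sets $\{\lambda_i>0\}$. By local finiteness, the barycentric coordinates $\lambda_i(t)$ define a map $\lambda:T\to P$.

For a simplex $\sigma$ of $P$, put
$$\Phi(\sigma)=\operatorname{AE}(\varepsilon)\cap f^{-1}\big([\{q_i:i\text{ is a vertex of }\sigma\}]\big).$$
By Theorem 4.1 and Lemma 2.3(i), there is a map $g:P\to A$ carried by $\Phi$. Let $y=f\circ g\circ\lambda$. Then $\omega(y(t))<\varepsilon$ for all $t$.

For fixed $t$, the finitely many $q_i$ with $\lambda_i(t)>0$ have an upper bound $a(t)-\eta e$ with $\eta>0$. Hence $y(t)\le a(t)-\eta e$.

Fix $t_0\in T$. By the last inequality and Lemma 2.2, there is $\delta>0$ with $y(t_0)+3\delta e\le a(t_0)$ and $\omega(y(t_0)+2\delta e)<\varepsilon$. For all $t$ near $t_0$ we then have
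$$y(t)+\delta e\le a(t),\qquad\omega(y(t)+\delta e)<\varepsilon. \tag{8}$$
For each $t$, the positive numbers $\delta$ satisfying (8) form an interval. A second partition of unity therefore gives a continuous function $\delta(t)>0$ satisfying (8) at every $t$. Put $a'(t)=y(t)+\delta(t)e$. □

**Theorem 5.1** *Assume* (A) *and* (UC). *Then there is a map $r:\Omega\cup M\to M$ with $r(a)\le a$ for all $a$, and hence with $r(m)=m$ for $m\in M$. The efficient frontier $M$ is an absolute retract. In particular, it is nonempty, contractible and locally contractible.*

*Proof* Let $T=\Omega$ and $a_0(t)=t$. Repeated use of Lemma 5.1 gives maps $y_n:\Omega\to Q$ and $a_n:\Omega\to\Omega$ with
$$y_n(t)\le a_n(t)\le a_{n-1}(t),\qquad\omega(a_n(t))<1/n.$$
The sections $Q_{a_n(t)}$ are nonempty, compact and decreasing, and their diameters tend to zero. Their intersection is a single point $r(t)\le t$. This intersection is a lower subset of $Q$, so $r(t)\in M$. Moreover, $\|y_n(t)-r(t)\|<1/n$ for all $t$, so $r$ is continuous on $\Omega$.

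Put $r(m)=m$ for $m\in M$. If $a\in\Omega\cup M$ and $\|a-m\|\le\delta$, then $r(a)$ and $m$ both belong to $Q_{m+\delta e}$. Thus
$$\|r(a)-m\|\le\omega(m+\delta e).$$
By Lemma 2.2, the right side tends to $\omega(m)=0$ as $\delta\downarrow0$. Since $\Omega$ is open, $r$ is continuous on $\Omega\cup M$.

To prove the extension property, define
$$\theta(y)=\inf\{h_e(q,y):q\in Q\},\qquad y\in Y.$$
If $h_e(q,y)<0$, then $q$ lies in the compact set $Q_y$, so $\theta$ is finite. It is $1$-Lipschitz and vanishes on $M$. Also, $y+se\in\Omega$ whenever $s>\theta(y)$.

Let $T_0$ be a nonempty closed subset of a metric space $T$, and let $u_0:T_0\to M$ be a map. By Dugundji's theorem, $u_0$ extends to a map $u:T\to Y$. Put
$$a(t)=u(t)+\big(\theta(u(t))+\operatorname{dist}(t,T_0)\big)e.$$
Then $a=u_0$ on $T_0$, and $a(t)\in\Omega$ for $t\notin T_0$. Hence $r\circ a:T\to M$ extends $u_0$. □

**Remark 5.1** The idea of retracting strictly dominated points onto the frontier comes from the convex case; see Peleg [18] and Luc [14]. Here $Q+C$ need not be convex (Example 3.3), and Theorem 4.1 takes the place of convexity.

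**Theorem 5.2** *Let $C$ have* (UC), *and let $f$ be continuous and quasiconvex with compact level sets. Then $E$ is nonempty and connected. Moreover, every neighborhood of $E$ in $A$ contains a weakly contractible open neighborhood of $E$.*

*Proof* Assumption (A) holds. Let $G$ be open in $A$. If $\operatorname{lev}_f(y)\subset G$, then compactness gives $\operatorname{lev}_f(y+\delta e)\subset G$ for some $\delta>0$. Hence $\operatorname{lev}_f$ is upper semicontinuous.

On $M$ its values are nonempty and convex, and $E=\bigcup_{m\in M}\operatorname{lev}_f(m)$. The image of a connected set under an upper semicontinuous set-valued function with nonempty connected values is connected [11]. So $E$ is nonempty and connected by Theorem 5.1.

If $G\supset E$ is open in $A$, then $O=\{y\in Q:\operatorname{lev}_f(y)\subset G\}$ is a relatively open lower set containing $M$. We have $E\subset f^{-1}(O)\subset G$, and Theorem 4.1 applies. □

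We can now state the characterization.

**Theorem 5.3** *Let $C$ be a closed convex pointed cone with nonempty interior in a Hausdorff locally convex space $Y\ne\{0\}$. The following statements are equivalent.*

(i) *$C$ has* (UC).

(ii) *For every nonempty compact convex subset $A$ of a Hausdorff locally convex space and every continuous quasiconvex $f:A\to Y$, the efficient frontier is an absolute retract.*

(iii) *For all such $A$ and $f$, the efficient solution set is connected.*

(iv) *For every continuous quasiconvex $f:[0,1]\to Y$, the efficient solution set has at most countably many components.*

*If these statements fail, then for some continuous quasiconvex $f:[0,1]\to Y$ both the efficient solution set and the efficient frontier are uncountable and totally disconnected.*

*Proof* Statement (i) implies (ii) and (iii) by Theorems 5.1 and 5.2, and (iii) implies (iv). If (i) fails, Proposition 3.2 gives the last assertion, and so (ii), (iii) and (iv) all fail. □

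The following consequence makes no reference to cones.

**Corollary 5.1** *Let $A\subset X$ be nonempty, compact and convex, and let $U\subset R^d$ be nonempty, bounded, open and connected. Let $g:A\times\overline U\to R$ be continuous. Suppose that each $g(\cdot,s)$ is quasiconvex and each $g(x,\cdot)$ is real analytic on $U$. Then the set $E$ of Pareto minimizers of the criteria $g(\cdot,s)$, $s\in\overline U$, is connected. The set $\{g(x,\cdot):x\in E\}$ is an absolute retract in the supremum norm.*

*Proof* Let $Y$ consist of all continuous functions on $\overline U$ that are analytic on $U$. The function $f(x)=g(x,\cdot)$ is continuous and quasiconvex. Apply Example 3.1(iii) and Theorem 5.3. □

**Remark 5.2** Analytic dependence on $s$ cannot be replaced by $C^\infty$ dependence. Take nonzero smooth functions $c\ge0$ and $w\le0$ with disjoint supports in $U$, and put $g(t,s)=tc(s)+\beta(t)w(s)$ for $t\in[0,1]$. The Pareto set is the one found in Proposition 3.2.

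**Remark 5.3** If $\dim Y\ge2$, connectedness of $E$ cannot be improved to arcwise connectedness, even for linear $f$. A two-dimensional subspace containing $e$ meets $C$ in a cone generated by two independent vectors $c_1,c_2$. Let $\Sigma\subset R^3$ be the closure of
$$\{(\cos t,\sin t,\sin(1/t)):0<t\le1\}.$$
Let $A$ be its convex hull, and let $f(x)=-x_1c_1-x_2c_2$. A point of $A$ is efficient exactly when $x_1^2+x_2^2=1$. Thus $E=\Sigma$, which is not arcwise connected.

**Remark 5.4** Theorem 5.1 of Qiu and Yang [20] gives connectedness of the weak efficient set for upper semicontinuous quasiconvex set-valued functions $F$ with compact values on compact convex sets. Quasiconvexity there means that all sets $\{x:F(x)\cap(a-C)\ne\emptyset\}$ are convex. For single-valued functions, Theorem 5.3 identifies exactly the cones for which the word "weak" may be deleted. For set-valued functions it may not be deleted for any cone with $2\le\dim Y<\infty$.

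To see this, choose $q\notin C\cup(-C)$ and $0<\delta<\operatorname{dist}(0,q+C)$, and let $K=\{c\in C:\|c\|=\delta\}$. Define
$$F(0)=K\cup\{0\},\qquad F(1)=K\cup\{q\},\qquad F(t)=K\quad(0<t<1).$$
This function is upper semicontinuous with compact values. Every common upper bound $a$ of $0$ and $q$ satisfies $a\ge\delta a/\|a\|\in K$. So each level set is $[0,1]$ or has at most one point, and $F$ is quasiconvex. The minimal points of $F([0,1])$ are $0$ and $q$. The efficient solution set is therefore $\{0,1\}$.
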